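# ONE COMPARISON SUFFICES: A SHORT PROOF OF THE FAIRBATCH LEMMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FairBatch reduces the loss gap between two groups by shifting sampling weight toward the group that is worse off. Its guarantee rests on one lemma: the squared gap is quasi-convex in the weight, and comparing the two losses reveals the sign of its derivative. The existing proof combines a three-way argument by contradiction with implicit differentiation and a Hessian inverse. We derive both conclusions from a single inequality, which compares the reweighted optimum with an arbitrary model. Substituting the current model gives quasi-convexity, by a classical exchange argument. Substituting the current model after one gradient step gives the strict sign. Neither of the lemma's two alternative hypotheses is used. We also correct the sign formula, which fails in a degenerate case, and prove convergence of the weight update directly.

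## 1 INTRODUCTION

Reweighting is among the easiest ways to make a trained model fairer. When one group suffers a larger loss than another, it receives more weight and the model is trained again. FairBatch (Roh et al., 2021) implements this rule through batch selection and analyzes it as a bilevel optimization problem.

The main theorem of that work, which we call the *FairBatch lemma*, makes two claims: the outer objective is quasi-convex, and its derivative has a prescribed sign. A short route to the first claim is known. Adding two optimality inequalities shows that the loss gap is monotone in the weight (Samuelson, 1947; Anahideh et al., 2020). Monotonicity does not settle the second claim, because even a strictly monotone function can have zero derivative. For that claim, Roh et al. differentiate the stationarity equation of the inner problem and solve for the derivative of the optimal model.

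We show that this computation can be dropped. The new optimum is at least as good as any candidate we name, and one gradient step produces a good enough candidate. Both claims then follow from the same line. The quasi-convexity step alone is the classical argument, and we do not claim to have shortened it. The simplification lies in proving the whole lemma at almost the cost of that step.

Section 2 states the problem and Section 3 our results. Sections 4 and 5 compare them with earlier proofs. The complete proof of the lemma is in Appendix A.2.

## 2 BILEVEL OPTIMIZATION AND THE LOSS GAP

**Preliminaries** Let $W$ be a set of models and $f,g,h:W\to\mathbb R$. Here $f$ and $g$ are the losses of two groups, and $h$ collects the remaining terms. Fix $c>0$. For $\lambda\in[0,c]$, let

$$L_\lambda=\lambda f+(c-\lambda)g+h,\qquad w_\lambda\in\arg\min_{w\in W}L_\lambda(w).$$

As in FairBatch, the minimum is assumed to be attained. Ties may be broken in any fixed way. Define

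$$d=f-g,\qquad D(\lambda)=d(w_\lambda),\qquad F(\lambda)=D(\lambda)^2 .$$

The only structure we use is the identity

$$L_{\lambda+t}=L_\lambda+t\,d. \tag{1}$$

**Problem Definition** The outer problem is to minimize $F$. For instance, the running example of the submitted version of FairBatch (Anonymous, 2020) reduces to $f(w)=(w+1)^2$, $g(w)=2(w-1)^2$, $h=0$ and $c=1$. Its gap $D(\lambda)=8-16/(2-\lambda)^2$ decreases through zero at $\lambda=2-\sqrt2$, so $F$ first falls and then rises.

The FairBatch lemma (Lemmas 1 and 3 of the submitted version) assumes one of the following:

- **(H1)** $h=0$.
- **(H2)** The losses are twice differentiable and $\nabla^2L_\lambda(w_\lambda)\succ0$ for all $\lambda$.

It concludes that $F$ is quasi-convex and that

$$\operatorname{sign}F'(\lambda)=\operatorname{sign}\big(g(w_\lambda)-f(w_\lambda)\big). \tag{2}$$

The submitted version takes $c=1$ and writes the right side as an indicator, which its proof identifies with this sign. The published version allows any $c$ and uses $|D|$ in place of $D^2$. We cover both.

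Any proof of equation 2 needs two qualifications, as the examples in Appendix A.1 show. First, the derivative must exist. The original proof takes this for granted, and we assert the formula where it does. Second, the formula can fail when $\nabla f(w_\lambda)=\nabla g(w_\lambda)$, even under both (H1) and (H2).

## 3 THE COMPARISON ARGUMENT

### 3.1 QUASI-CONVEXITY AND THE SIGN

Suppose the weight moves from $\lambda$ to $\lambda+t$. The new optimum cannot beat $w_\lambda$ on the old objective, so by equation 1 any advantage it gains must come from the term $t\,d$. Keeping $w_\lambda$ gains zero. A short gradient step on the new objective gains an amount of order $t^2$. The optimum does at least as well as both candidates, which yields the following.

**Lemma 1 (Shape of $F$ (informal)).** *For arbitrary losses, $D$ is nonincreasing and $F$ is quasi-convex. Equation 2 holds wherever $D'\neq0$. For smooth losses, $D'$ cannot vanish unless the two groups have the same gradient.*

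Appendix A.2 gives the formal statement and proof. Appendix A.4 adds that, in the smooth setting of the original proof, the gradients coincide only if reweighting has no effect on the model at all.

### 3.2 CONVERGENCE

With exact inner solutions and step sizes $\alpha_k>0$, the FairBatch update is

$$\lambda^{(k+1)}=\Pi\big(\lambda^{(k)}+\alpha_k\operatorname{sign}D(\lambda^{(k)})\big), \tag{3}$$

where $\Pi$ clips to $[0,c]$. The submitted version obtains a rate of order $1/\sqrt T$ by citing results on normalized gradient descent (Nesterov, 1984; Hazan et al., 2015). Monotonicity of $D$ is enough, since it makes every step from a suboptimal weight point toward the optimal ones.

**Lemma 2 (Convergence (informal)).** *For Lipschitz $F$, the last of $T$ iterates has error $O(1/T)$ with a suitable constant step, and $O(2^{-T})$ with halving steps.*

The formal statement and proof are in Appendix A.3.

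## 4 COMPARISON OF PROOFS

The only earlier proof of the complete lemma that we know is the one given for FairBatch. A stronger baseline shortens it by substituting the classical exchange argument wherever possible. Table 1 compares both with ours.

Table 1: Ingredients of the three proofs. "Original" refers to the submitted version.

| | Original | With exchange argument | This paper |
|---|---|---|---|
| Quasi-convexity | Two cases, one with three subcases | Two optimality inequalities | Two optimality inequalities |
| Strict sign | Implicit differentiation | Implicit differentiation | The same two inequalities |
| Differentiates $w_\lambda$ | Yes | Yes | No |
| Needs an invertible Hessian | Yes | Yes | No |

In particular, our proof of the strict sign allows singular Hessians and non-unique minimizers. Implicit differentiation does yield the exact value of $D'$, whereas we obtain a bound. That value appears in neither the lemma nor the algorithm.

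## 5 RELATED WORK

**Monotonicity under Reweighting** Comparing two optima under each other's objectives is a standard device in economics (Samuelson, 1947) and in the theory of Lagrange multipliers (Everett, 1963). Anahideh et al. (2020, Proposition 2) use it for a fairness trade-off. OmniFair (Zhang et al., 2021) establishes monotonicity of disparity under example weighting and uses it to search for the weight. Part (a) of Lemma 3 is this known argument. The halving schedule in Lemma 4 is ordinary bisection.

**Sensitivity Analysis** The closest idea to our proof of the strict sign is the primal-dual method of Silberberg (1974), which obtains comparative statics from the difference between an objective and its optimal value. Bounding an optimal value along a trial path is also standard (Bonnans & Shapiro, 2000). We apply these ideas with one explicit trial point and import no theorem from either source.

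## 6 CONCLUSION

Both claims of the FairBatch lemma follow from one comparison inequality, evaluated at two models. Quasi-convexity needs only the existence of inner minimizers. For smooth losses, the strict sign follows as soon as the group gradients differ. Like the original guarantees, these results concern exact inner solutions and do not cover the approximate algorithm that runs within a single training.

## A APPENDIX

Appendix A.1 justifies the two qualifications on equation 2. Appendices A.2 and A.3 prove Lemmas 1 and 2. Appendix A.4 describes the degenerate case and is not used in either proof.

### A.1 EXAMPLES

Both examples have $W=\mathbb R$, $c=1$ and $h=0$, and both satisfy (H1) and (H2).

**The derivative need not exist** Let $f(w)=(w^2-1)^2+w+1$ and $g(w)=(w^2-1)^2-w$. Then $L_\lambda(w)=(w^2-1)^2+(2\lambda-1)w+\lambda$. The minimizers satisfy $w_\lambda\ge1$ for $\lambda<1/2$, $w_\lambda\le-1$ for $\lambda>1/2$, and $w_{1/2}=\pm1$. Hence $L_\lambda''(w_\lambda)\ge8$. At $\lambda=1/2$, however, $D=2w_\lambda+1$ jumps from $3$ to $-1$, so $F$ is discontinuous.

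**Equal gradients must be excluded** Let $f(w)=w^2$ and $g(w)=w^2+1$. Then $w_\lambda=0$ and $F\equiv1$. Thus $F'=0$ although $g-f=1$, and equation 2 fails, as does its indicator form.

### A.2 PROOF FOR LEMMA 1

**Lemma 3 (Shape of $F$).** *In the setting of Section 2, without assuming (H1) or (H2):*

*(a) $D$ is nonincreasing, and both $F=D^2$ and $|D|$ are quasi-convex.*

*(b) If $D$ is differentiable at $\lambda$, then equation 2 holds unless $D'(\lambda)=0\ne D(\lambda)$.*

*(c) Suppose in addition that $W\subseteq\mathbb R^n$ is open, that $f,g,h$ are twice differentiable at $w_\lambda$, and that $\nabla f(w_\lambda)\ne\nabla g(w_\lambda)$. Then $D'(\lambda)<0$, so equation 2 holds.*

*Proof.* Let $\lambda,\lambda+t\in[0,c]$ and $v\in W$. By equation 1, the optimality of $w_\lambda$ and that of $w_{\lambda+t}$ give, respectively, the two inequalities

$$L_\lambda(w_\lambda)+t\,D(\lambda+t)\;\le\;L_{\lambda+t}(w_{\lambda+t})\;\le\;L_\lambda(v)+t\,d(v). \tag{4}$$

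(a) Take $v=w_\lambda$. Then $t\,D(\lambda+t)\le t\,D(\lambda)$, so $D$ is nonincreasing. On any closed subinterval, $D$ therefore lies between its endpoint values, so $|D|$ and $D^2$ are largest at an endpoint. This is quasi-convexity.

(b) We have $F'(\lambda)=2D(\lambda)D'(\lambda)$, and $D'(\lambda)\le0$ by (a).

(c) Since $\nabla L_\lambda(w_\lambda)=0$, Taylor's theorem gives $K>0$ with $L_\lambda(v)-L_\lambda(w_\lambda)\le K\|v-w_\lambda\|^2$ for $v$ near $w_\lambda$. Let $a=\nabla d(w_\lambda)\neq0$ and take $v=w_\lambda-ta/(2K)$ in equation 4:

$$t\,D(\lambda+t)\;\le\;\frac{t^2\|a\|^2}{4K}+t\Big(D(\lambda)-\frac{t\|a\|^2}{2K}+o(t)\Big).$$

Subtract $t\,D(\lambda)$, divide by $t^2$, and let $t\to0$. This gives $D'(\lambda)\le-\|a\|^2/(4K)<0$. □

**Remark** Where $D\neq0$, the derivatives of $|D|$ and $D^2$ have the same sign, so (b) and (c) also cover the published objective.

The original proof uses differentiability of $D$ in both of its cases. At an interior $\lambda$, ours gives equation 2 under the conditions of (c) even if only $F'(\lambda)$ is known to exist. If $D(\lambda)=0$, then $\lambda$ minimizes $F$ and both sides vanish. Otherwise, (a) gives $D=\sqrt F$ on $[0,\lambda]$ or $D=-\sqrt F$ on $[\lambda,c]$. So $D$ has a one-sided derivative, and the proof applies with $t$ restricted to that side.

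### A.3 PROOF FOR LEMMA 2

**Lemma 4 (Convergence).** *Suppose $S=\arg\min_{[0,c]}F$ is nonempty. Run equation 3 from any $\lambda^{(0)}\in[0,c]$, and let $e_k=\operatorname{dist}(\lambda^{(k)},S)$.*

1. *If $\alpha_k=\alpha$, then $e_T\le\max\{e_0-T\alpha,\ \alpha\}$.*
2. *If $\alpha_k=c\,2^{-k-1}$, then $e_T\le c\,2^{-T}$.*

*If $F$ is $G$-Lipschitz, then also $F(\lambda^{(T)})-\min F\le G\,e_T$.*

*Proof.* We claim that

$$e_{k+1}\le\max\{e_k-\alpha_k,\ \alpha_k\}. \tag{5}$$

This is immediate if $\lambda^{(k)}\in S$. Otherwise, take any $\lambda^\star\in S$. Since $|D(\lambda^{(k)})|>|D(\lambda^\star)|$, the numbers $D(\lambda^{(k)})$ and $D(\lambda^{(k)})-D(\lambda^\star)$ have the same nonzero sign. By Lemma 3(a), this is the sign of $\lambda^\star-\lambda^{(k)}$.

The step therefore either brings the weight $\alpha_k$ closer to $\lambda^\star$ or overshoots by at most $\alpha_k$. Clipping cannot increase the distance. Taking the infimum over $\lambda^\star$ proves equation 5. Both bounds follow by induction, using $e_0\le c$ for the second. The last claim is the Lipschitz condition. □

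The step $\alpha=c/\sqrt T$ gives error at most $Gc/\sqrt T$, the rate stated informally in the submitted version. The step $\alpha=c/T$ improves this to $Gc/T$. A scale factor such as $G$ is unavoidable, since rescaling the losses rescales $F$ without changing the iterates. When $S$ is a single point, the first bound is Proposition 1 of Roh et al. (2021).

### A.4 THE DEGENERATE CASE

If $\nabla f(w_\lambda)=\nabla g(w_\lambda)$ and $w_\lambda$ is differentiable in $\lambda$, the chain rule gives $D'(\lambda)=0$. Equation 2 is then false unless the two losses are already equal, so the gradient condition in Lemma 3(c) is necessary. In the smooth setting of the original proof, it excludes only trivial problems.

**Lemma 5.** *Let $f,g,h$ be $C^2$ on $W=\mathbb R^n$, assume (H2), and let $\lambda\mapsto w_\lambda$ be continuous. Then either $\nabla f(w_\lambda)\neq\nabla g(w_\lambda)$ for every $\lambda$, or $w_\lambda$ does not depend on $\lambda$.*

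*Proof.* Suppose $\nabla d(\bar w)=0$ for some $\bar w=w_{\lambda_0}$. By equation 1, $\bar w$ is a stationary point of every $L_\mu$. The set $A=\{\lambda:w_\lambda=\bar w\}$ is nonempty and closed.

Let $\lambda\in A$. By (H2) and continuity, there is a ball around $\bar w$ such that, for all $\mu$ near $\lambda$, the function $L_\mu$ is strictly convex on the ball and $w_\mu$ lies in it. A strictly convex function has at most one stationary point, so $w_\mu=\bar w$. Thus $A$ is also open in $[0,c]$, and $A=[0,c]$. □
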